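\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\LP}{\mathcal{L}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\post}[2]{\par\noindent\textbf{(#1)}\hspace{2mm}#2\par}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Lockean Two Level Credibility-limited Revisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{two level credibility-limited revision} may accept a sentence, reject it, or only give up its negation. In the sphere semantics of Garapa, Ferm\'e and Reis, the last response is governed by a second level of spheres, which can be arbitrarily deep. We ask which of these operators describe a Bayesian agent who receives fallible reports and believes exactly the sentences whose probability reaches a fixed threshold in $(1/2,1)$. With real probabilities and the same Bayes factor for all reports, they are exactly those with finitely many credible worlds whose second level consists of at most two layers and one further world. We obtain this from an exact criterion for Bayes factors that differ by a ratio of at most $\rho$, which allow up to $3+\lceil\log_2\rho\rceil$ layers. For a common Bayes factor and probabilities in ordered fields, one additional postulate characterizes the class in every language. Finally, for a common Bayes factor, deductive closure alone forces the agent to perform a two level revision if the threshold is at most $(\sqrt5-1)/2$, and this bound is sharp.
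\end{abstract}

\section{Introduction}

The AGM model of \emph{belief change} \cite{AGM85} requires an agent to believe whatever she is told. \emph{Credibility-limited} (CL) revision \cite{HFCF01} allows her to reject the input. \emph{Two level CL revision} \cite{Bon19,Gar22} adds an intermediate response: she stops believing the negation of the input, without coming to believe the input. Garapa, Ferm\'e and Reis \cite{GFR23} gave a semantics for this behaviour by dividing a system of spheres into an inner and an outer level. An input is accepted if it meets the inner level, and is left in doubt if it meets only the outer one.

The same three responses occur in probabilistic reasoning. A \emph{Lockean} agent believes the sentences whose probability reaches a threshold $t$ \cite{Fol92}. When a fallible source reports $\alpha$, she multiplies the odds of $\alpha$ by a Bayes factor. The new probability of $\alpha$ may be at least $t$, at most $1-t$, or in between. It is therefore natural to ask whether two level systems of spheres are a qualitative description of such agents. In a finite language, Grove's systems of spheres can all be realized by conditioning on a probability that decreases fast enough from each sphere to the next (cf.\ \cite{BDP99,Lei14}).

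We show that this remains true of the inner level and fails for the outer one. For real-valued probabilities and a source whose reports all have the same Bayes factor, a two level system can be realized if and only if its spheres contain finitely many worlds in total and its second level consists of at most \emph{two layers and one further world}. The two layers can have any finite sizes. A deeper second level shows that the agent gives different weights to different reports, and our main theorem determines exactly how different these weights must be. We also give an axiomatic characterization for a common Bayes factor, find the thresholds at which the second and third layers become possible, and determine the thresholds at which two level revision follows from deductive closure alone.

Section~2 fixes the notation and recalls the results on two level CL revision that we use. Section~3 defines Lockean models, and Section~4 states our results. Section~5 discusses related work and Section~6 concludes. The proofs are in the Appendix.

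\section{Background}

\subsection{Formal Preliminaries}

We work with a language $\LP$ closed under the truth-functional connectives, and a Tarskian consequence operation $Cn$ that is supraclassical, compact and satisfies deduction. We write $\vdash$ for the corresponding relation. A \emph{belief set} is a set closed under $Cn$, and $T+\alpha=Cn(T\cup\{\alpha\})$. Throughout, $\K$ is a \emph{consistent} belief set. An \emph{operator} $\odot$ on $\K$ assigns a set of sentences $\K\odot\alpha$ to each $\alpha\in\LP$.

Worlds are maximal consistent sets of sentences. We write $\norm{T}$ for the set of worlds that include $T$, and $\norm{\alpha}$ for $\norm{\{\alpha\}}$. For a nonempty set $X$ of worlds, $\bigcap X$ is the set of sentences true throughout $X$. We call $\LP$ \emph{finite} if it has finitely many worlds. In that case we identify a sentence with its set of worlds.

\subsection{Two Level Credibility-limited Revisions}

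\begin{definition}[\cite{Bon19,Gar22}]\label{def:tl}
Let $\star$ be a basic AGM revision on $\K$ and let $C_H,C_L\subseteq\LP$ be disjoint. The two level CL revision induced by $\star$, $C_H$ and $C_L$ sends $\alpha$ to $\K\star\alpha$ if $\alpha\in C_H$, to $(\K\star\alpha)\cap\K$ if $\alpha\in C_L$, and to $\K$ otherwise.
\end{definition}

We refer to the following nine postulates as the \emph{common postulates}.\smallskip

\post{Closure}{$\K\odot\alpha=Cn(\K\odot\alpha)$.}
\post{Inclusion}{$\K\odot\alpha\subseteq\K+\alpha$.}
\post{Consistency Preservation}{$\K\odot\alpha$ is consistent.}
\post{Extensionality}{If $\vdash\alpha\leftrightarrow\beta$, then $\K\odot\alpha=\K\odot\beta$.}
\post{Weak Relative Success}{$\alpha\in\K\odot\alpha$ or $\K\odot\alpha\subseteq\K$.}
\post{Strict Improvement}{If $\alpha\in\K\odot\alpha$ and $\vdash\alpha\to\beta$, then $\beta\in\K\odot\beta$.}
\post{N-Persistence}{If $\neg\beta\in\K\odot\beta$, then $\neg\beta\in\K\odot\alpha$.}
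\post{N-Recovery}{$\K\subseteq(\K\odot\alpha)+\neg\alpha$.}
\post{Disjunctive Overlap}{$(\K\odot\alpha)\cap(\K\odot\beta)\subseteq\K\odot(\alpha\vee\beta)$.}

\smallskip\noindent Two further postulates each have a weak version.\smallskip

\post{Vacuity}{If $\neg\alpha\notin\K$, then $\K+\alpha\subseteq\K\odot\alpha$.}
\post{Weak Vacuity}{If $\neg\alpha\notin\K$, then $\K\subseteq\K\odot\alpha$.}
\post{Disjunctive Inclusion}{If $\neg\alpha\notin\K\odot(\alpha\vee\beta)$, then $\K\odot(\alpha\vee\beta)\subseteq\K\odot\alpha$.}
\post{Weak Disjunctive Inclusion}{If $\neg\alpha\notin\K\odot(\alpha\vee\beta)$, then $(\K\odot(\alpha\vee\beta))+(\alpha\vee\beta)\subseteq(\K\odot\alpha)+\alpha$.}

\begin{observation}[\cite{Gar22}, as stated in \cite{GFR23}]\label{obs:gar}
An operator on $\K$ satisfies the common postulates, weak vacuity and weak disjunctive inclusion if and only if it is induced by an AGM revision $\star$ and disjoint sets $C_H,C_L$ of consistent sentences such that:

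(a) $C_L$ is closed under logical equivalence;

(b) $\K\subseteq C_H$, and $Cn(\{\alpha\})\subseteq C_H$ for all $\alpha\in C_H$;

(c) if $\alpha\notin C_H\cup C_L$ and $\beta\in C_H\cup C_L$, then $\neg\alpha\in\K\star\beta$.
\end{observation}

\subsection{Two Level Systems of Spheres}

\begin{definition}[\cite{GFR23}]
A two level system of spheres centred on $\norm{\K}$ is a pair $\Sp_i\subseteq\Sp$ of chains of sets of worlds such that both have least element $\norm{\K}$, every member of $\Sp_i$ is included in every member of $\Sp\setminus\Sp_i$, and, whenever $\norm{\alpha}$ meets a member of $\Sp$, it meets a least one $S_\alpha$. The operator induced by $(\Sp_i,\Sp)$ is
\[
\K\odot\alpha=\begin{cases}
\bigcap(S_\alpha\cap\norm{\alpha})&\text{if }S_\alpha\in\Sp_i,\\
\bigcap(\norm{\K}\cup(S_\alpha\cap\norm{\alpha}))&\text{if }S_\alpha\in\Sp\setminus\Sp_i,\\
\K&\text{if }\norm{\alpha}\cap\bigcup\Sp=\emptyset.
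\end{cases}
\]
\end{definition}

We call these operators \emph{sphere-based}.

\begin{observation}[{\cite[Theorem 1]{GFR23}}]\label{obs:gfr}
An operator on $\K$ is sphere-based if and only if it satisfies the common postulates, vacuity and disjunctive inclusion.
\end{observation}

The worlds in $\bigcup\Sp$ are the \emph{credible} worlds. We call the system \emph{finite} if there are finitely many of them. The \emph{layers} of a finite system are $\norm{\K}$ and the differences between consecutive spheres. From the centre outwards we denote them by
\[
\underbrace{H_0=\norm{\K},\ H_1,\ \dots,\ H_h}_{\text{spheres of }\Sp_i},\qquad
\underbrace{D_1,\ \dots,\ D_m}_{\text{spheres of }\Sp\setminus\Sp_i}.
\]
We call $m\geq0$ the \emph{depth} of the second level, and put $n_0=|H_0|$ and $n_j=|D_j|$ for $1\le j\le m$.

\section{Lockean Models}

A \emph{probability function} is a map $P:\LP\to[0,1]$ that agrees on equivalent sentences, has $P(\top)=1$, and is additive on incompatible sentences. All numbers are real unless another ordered field is mentioned.

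\begin{definition}
A Lockean model consists of a probability function $P$, a threshold $t$ with $1/2<t<1$, and a Bayes factor $\lambda_\alpha\geq1$ for each sentence $\alpha$, equal for equivalent sentences. The posterior after the report $\alpha$ is
\[
P_\alpha(\beta)=\frac{\lambda_\alpha P(\alpha\wedge\beta)+P(\neg\alpha\wedge\beta)}{\lambda_\alpha P(\alpha)+P(\neg\alpha)}.
\]
The model represents an operator $\odot$ on $\K$ if
\[
\K=\{\beta:P(\beta)\geq t\}\qquad\text{and}\qquad\K\odot\alpha=\{\beta:P_\alpha(\beta)\geq t\}\quad\text{for all }\alpha.
\]
It has spread at most $\rho$ if $\lambda_\alpha\le\rho\lambda_\beta$ for all $\alpha,\beta$. It is uniform if all the $\lambda_\alpha$ have the same value $\lambda$.
\end{definition}

The posterior is obtained by conditioning on the event that $\alpha$ is reported, when the chance of this report depends only on the truth value of $\alpha$ and is $\lambda_\alpha$ times larger if $\alpha$ is true. Equivalently, it is Jeffrey's rule in Field's parametrization \cite{Fie78}. A uniform model describes a source that is equally reliable whatever it says. Throughout we write
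\[
\eps=1-t,\qquad \omega=\frac{t}{1-t}.
\]

\begin{example}
Take four worlds $k,x,y,z$ with prior probabilities proportional to $10000$, $200$, $40$ and $30$. Let $t=4/5$ and $\lambda=100$. The agent initially believes that the world is $k$. She keeps this belief if the report is true at $k$ or is inconsistent. For the other reports, the posterior is proportional to the masses below.
\begin{center}
\begin{tabular}{lrrrrl}
\toprule
$\norm{\alpha}$&$k$&$x$&$y$&$z$&$\norm{\K\odot\alpha}$\\
\midrule
$\{z\}$&100&2&0.4&30&$\{k,z\}$\\
$\{y\}$&100&2&40&0.3&$\{k,y\}$\\
$\{y,z\}$&100&2&40&30&$\{k,y\}$\\
containing $x$ but not $k$&100&200&$\le40$&$\le30$&$\{k,x\}$\\
\bottomrule
\end{tabular}
\end{center}
In each row, both worlds in the last column have probability above $1/5$, and the other worlds together have probability below $1/5$. So the model represents the sphere-based operator with layers $H_0=\{k\}$, $D_1=\{x\}$, $D_2=\{y\}$ and $D_3=\{z\}$. We shall see that no uniform model can add another second-level world, either beside $z$ or beyond it.
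\end{example}

\section{Lockean Two Level Credibility-limited Revisions}

\subsection{Representation theorems}

Our main result determines the spread needed to represent a given sphere-based operator.

\begin{theorem}\label{thm:main}
Let $\odot$ be induced by a two level system of spheres centred on $\norm{\K}$, and let $\rho\geq1$. The following conditions are equivalent:
\begin{enumerate}
\item $\odot$ is represented by a Lockean model with spread at most $\rho$.
\item The system is finite, and either $m\le2$, or $m\geq3$ and
\begin{equation}\label{eq:main}
n_m\prod_{j=3}^{m-1}(n_j+1)\;<\;\rho\left(1+\frac{1}{n_0n_1n_2}\right).
\end{equation}
\end{enumerate}
When they hold, every threshold sufficiently close to $1$ can be used. If $\LP$ is countable, $P$ can also be chosen positive on all consistent sentences.
\end{theorem}

The empty product is $1$. The layers $H_1,\dots,H_h$ do not occur in \eqref{eq:main}. The layers $H_0$, $D_1$ and $D_2$ affect it by a factor of at most two, whereas each layer after $D_3$ at least doubles its left side.

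\begin{corollary}\label{cor}
(a) The operator induced by a two level system is represented by a uniform Lockean model if and only if the system is finite and at most one second-level world lies outside the first two second-level layers.

(b) If it is represented with spread at most $\rho$, then $m\le3+\lceil\log_2\rho\rceil$. This bound is attained in every language with at least $4+\lceil\log_2\rho\rceil$ worlds.
\end{corollary}

The shape in (a) can be expressed by a postulate. Say that $\alpha$ is \emph{doubted} if neither $\alpha$ nor $\neg\alpha$ belongs to $\K\odot\alpha$. Write $\alpha\prec\beta$ if $\neg\beta\in\K\odot(\alpha\vee\beta)$.\smallskip

\post{Shallow Doubt}{If $\alpha,\beta,\gamma,\delta$ are doubted, $\alpha\prec\beta$, $\beta\prec\gamma$ and $\beta\prec\delta$, then $\gamma\wedge\delta$ is consistent.}

\smallskip The finiteness requirement in Corollary~\ref{cor} disappears if $P$, $t$ and $\lambda$ may take values in an arbitrary ordered field. The restriction on the second level remains.

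\begin{theorem}\label{thm:post}
Let $\odot$ be an operator on $\K$, in a finite or infinite language. The following conditions are equivalent:
\begin{enumerate}
\item $\odot$ satisfies the common postulates, vacuity, disjunctive inclusion and shallow doubt.
\item $\odot$ is sphere-based and is represented by a uniform Lockean model over some ordered field.
\end{enumerate}
If $\LP$ is finite, the field can be taken to be $\mathbb R$.
\end{theorem}

\subsection{The role of the threshold}

So far the threshold could be chosen to suit the operator. The next result fixes it in advance.

\begin{theorem}\label{thm:thr}
Suppose that $\LP$ has at least four worlds. Among the two level systems whose operator is represented by a uniform Lockean model with threshold $t$, the greatest depth is
\[
1\ \text{ if }\ \frac12<t\le\frac{\sqrt5-1}{2},\qquad
2\ \text{ if }\ \frac{\sqrt5-1}{2}<t\le\frac1{\sqrt2},\qquad
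3\ \text{ if }\ \frac1{\sqrt2}<t<1.
\]
\end{theorem}

In the first of these ranges, the two level behaviour need not be assumed.

\begin{theorem}\label{thm:gold}
(a) Let $\odot$ be represented by a uniform Lockean model with $t\le(\sqrt5-1)/2$. If $\odot$ satisfies closure, then it satisfies all the postulates of Observation~\ref{obs:gar}, and so it is a two level CL revision. It is then sphere-based if and only if it satisfies vacuity, which it does whenever $\lambda\geq\omega^2$.

(b) If $(\sqrt5-1)/2<t<1$ and $\LP$ has at least three worlds, then some uniform Lockean model with threshold $t$ represents an operator that satisfies closure and vacuity and is not a two level CL revision.
\end{theorem}

One might suspect that the bound on the depth arises only because the set of highly probable sentences must itself be deductively closed. A bound remains if the agent believes the consequences of this set.

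\begin{observation}\label{obs:cn}
Let $\LP$ be finite and let $\odot$ be induced by a two level system centred on $\norm{\K}$. Suppose that, for some uniform Lockean model, $\K=Cn(\{\beta:P(\beta)\geq t\})$ and $\K\odot\alpha=Cn(\{\beta:P_\alpha(\beta)\geq t\})$ for all $\alpha$. Then $m\le5$. Depth $5$ occurs if $\LP$ has at least six worlds.
\end{observation}

\section{Related Works}

We know of no earlier study of which two level systems of spheres have a Lockean representation. The closest works are the following.

\smallskip\noindent
- In \cite{Bon19,Gar22} two level CL revision was introduced and axiomatized. In \cite{Bon22,GFR23} it received semantics based on plausibility orders and on spheres. These semantics are ordinal and leave the depth of the second level free. In \cite{BV26} credibility-limited operators are derived from interval orders and biorders.

\smallskip\noindent
- In \cite{BDP99} big-stepped probabilities give a semantics for nonmonotonic conditionals, and in \cite{Lei14} the Lockean thesis is reconciled with deductive closure through stable sets. Our treatment of the first level, by rapidly decreasing masses, is the idea of these works. The second level requires a different construction, because the old and the new worlds must remain possible together.

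\smallskip\noindent
- In \cite{FGPS25a} deductively closed Lockean belief sets are characterized, and they are revised by a form of Jeffrey's rule that raises the input to the threshold. Our Lemma~\ref{lem:core} is a version of that characterization. Results on credibility-limited iterated revision of such belief sets are presented in \cite{FGPS25b}. Jeffrey's rule is also used to revise probability-based beliefs in \cite{CR19}.

\smallskip\noindent
- In \cite{SF19} Lockean revision by ordinary conditioning is compared with AGM revision. The constant $(\sqrt5-1)/2$ was found there, as the threshold below which an agent with consistent and closed beliefs cannot violate vacuity. Theorem~\ref{thm:gold} is a counterpart of that result for fallible reports, with two level CL revision in the place of AGM revision.

\smallskip\noindent
- In \cite{Mie25} the operators obtained by conditioning and then taking the strongest stable set are characterized. That is a representation problem of the same kind as ours, for a different acceptance rule and for evidence taken as certain.

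\smallskip\noindent
- In \cite{She91,GP96} ranking functions are updated by evidence of a given strength, the analogue of a Bayes factor. For a fixed positive strength, an input is accepted, doubted or rejected according as its rank is below, equal to or above that strength. This yields a second level of depth at most one. The additional layer and the additional world in Corollary~\ref{cor} are lost in the passage from probabilities to ranks.

\section{Conclusion}

The two levels of a two level system of spheres are defined in the same way, but a Lockean reading treats them very differently. Every finite first level can be realized. With a uniformly reliable source, the second level has room for two layers and one world, and the depth grows only logarithmically with the spread of the Bayes factors. In particular, a sphere-based operator that violates shallow doubt cannot be explained by any prior, threshold and common Bayes factor, even with infinitesimals. These results concern one revision step and a threshold that is the same for all sentences and all reports.

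\begin{thebibliography}{99}\small
\bibitem{AGM85} C. Alchourr\'on, P. G\"ardenfors \& D. Makinson (1985): On the logic of theory change: partial meet contraction and revision functions. \emph{Journal of Symbolic Logic} 50, pp. 510--530.
\bibitem{BDP99} S. Benferhat, D. Dubois \& H. Prade (1999): Possibilistic and standard probabilistic semantics of conditional knowledge bases. \emph{Journal of Logic and Computation} 9, pp. 873--895.
\bibitem{Bon19} G. Bonanno (2019): Credible information, allowable information and belief revision. \emph{Proceedings of TARK 2019}. arXiv:1907.09099.
\bibitem{Bon22} G. Bonanno (2022): Filtered belief revision: syntax and semantics. \emph{Journal of Logic, Language and Information} 31.
\bibitem{BV26} R. Booth \& I. Varzinczak (2026): Interval orders, biorders and credibility-limited belief revision. arXiv:2604.27156.
\bibitem{CR19} J. Cantwell \& H. Rott (2019): Probability, coherent belief and coherent belief changes. \emph{Annals of Mathematics and Artificial Intelligence} 87.
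\bibitem{Fie78} H. Field (1978): A note on Jeffrey conditionalization. \emph{Philosophy of Science} 45, pp. 361--367.
\bibitem{FGPS25a} T. Flaminio, L. Godo, R. Pino P\'erez \& L. Subirana (2025): On Lockean beliefs that are deductively closed and minimal change. arXiv:2507.06042.
\bibitem{FGPS25b} T. Flaminio, L. Godo, R. Pino P\'erez \& L. Subirana: Minimal and credibility-limited iterated revision of deductively closed Lockean belief sets. \emph{CEUR Workshop Proceedings} 4069.
\bibitem{Fol92} R. Foley (1992): The epistemology of belief and the epistemology of degrees of belief. \emph{American Philosophical Quarterly} 29.
\bibitem{Gar22} M. Garapa (2022): Two level credibility-limited revisions. \emph{Review of Symbolic Logic} 15.
\bibitem{GFR23} M. Garapa, E. Ferm\'e \& M. D. L. Reis (2023): System of spheres-based two level credibility-limited revisions. \emph{Proceedings of TARK 2023}. arXiv:2307.05062.
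\bibitem{GP96} M. Goldszmidt \& J. Pearl (1996): Qualitative probabilities for default reasoning, belief revision, and causal modeling. \emph{Artificial Intelligence} 84, pp. 57--112.
\bibitem{Gro88} A. Grove (1988): Two modellings for theory change. \emph{Journal of Philosophical Logic} 17, pp. 157--170.
\bibitem{HFCF01} S. O. Hansson, E. Ferm\'e, J. Cantwell \& M. Falappa (2001): Credibility limited revision. \emph{Journal of Symbolic Logic} 66, pp. 1581--1596.
\bibitem{Lei14} H. Leitgeb (2014): The stability theory of belief. \emph{Philosophical Review} 123, pp. 131--171.
\bibitem{Mie25} K. Mierzewski (2025): Probabilistically stable revision and comparative probability: a representation theorem and applications. arXiv:2509.02495.
\bibitem{SF19} T. Shear \& B. Fitelson (2019): Two approaches to belief revision. \emph{Erkenntnis} 84, pp. 487--518.
\bibitem{She91} P. P. Shenoy (1991): On Spohn's rule for revision of beliefs. \emph{International Journal of Approximate Reasoning} 5, pp. 149--181.
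\end{thebibliography}

\section{Appendix}

A \emph{measure} is a non-negative multiple of a probability function, and $\mathbf 1_x$ is the probability function concentrated on the world $x$. The posterior $P_\alpha$ is proportional to the measure obtained from $P$ by leaving the mass inside $\alpha$ unchanged and dividing the mass outside $\alpha$ by $\lambda_\alpha$. The three lemmas below hold over any ordered field.

\begin{lemma}[cf.\ \cite{FGPS25a,Lei14}]\label{lem:core}
Let $X$ be a finite nonempty set of worlds and let $\mu=\sum_{x\in X}w_x\mathbf 1_x+\nu$, where $w_x\geq0$, $\nu$ is a measure and $Z=\mu(\top)>0$. If
\begin{equation}\label{eq:core}
w_x>\eps Z\ \text{ for all }x\in X\qquad\text{and}\qquad\nu(\top)\le\eps Z,
\end{equation}
then $\{\beta:\mu(\beta)\geq tZ\}=\bigcap X$. The converse holds if $\LP$ is finite and $w_x=\mu(\{x\})$ for all $x\in X$.
\end{lemma}

\begin{proof}
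If $\beta$ is true throughout $X$, then $\mu(\neg\beta)\le\nu(\top)\le\eps Z$. If $\beta$ is false at $x\in X$, then $\mu(\neg\beta)\geq w_x>\eps Z$. For the converse, consider the sentence true exactly on $X$ and, for each $x\in X$, the sentence false exactly at $x$.
\end{proof}

We call the worlds of $X$ \emph{retained} and $\nu(\top)$ the \emph{discarded mass}. In terms of $\omega$, \eqref{eq:core} reads
\[
\omega w_x>Z-w_x\qquad\text{and}\qquad\omega\,\nu(\top)\le Z-\nu(\top).
\]

A \emph{finite sublanguage} $\LP_0$ consists of the Boolean combinations of finitely many sentences. Its worlds correspond to the cells of a finite partition of the worlds of $\LP$. The \emph{restriction} of $\odot$ to $\LP_0$ is the operator $\alpha\mapsto(\K\odot\alpha)\cap\LP_0$ on $\K\cap\LP_0$. A Lockean model representing $\odot$ restricts to one representing this operator.

\begin{lemma}\label{lem:restr}
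The restriction of a sphere-based operator to a finite sublanguage is sphere-based. If the original system is finite, some restriction is induced by a system with the same layer sizes on both levels.
\end{lemma}

\begin{proof}
For each cell $c$ that meets $\bigcup\Sp$, let $S_c$ be the least sphere that it meets. Arrange these cells in layers according to $S_c$, and put a layer in the first level when $S_c\in\Sp_i$. If $\alpha\in\LP_0$ meets a sphere, then $S_\alpha$ is the least $S_c$ with $c\subseteq\norm{\alpha}$. The set $S_\alpha\cap\norm{\alpha}$ meets exactly the cells $c\subseteq\norm{\alpha}$ with $S_c=S_\alpha$. Hence these layers induce the restriction. For the second claim, choose $\LP_0$ so that distinct credible worlds lie in distinct cells.
\end{proof}

\begin{lemma}\label{lem:ineq}
Let $\LP$ be finite and let a Lockean model represent the operator induced by a two level system. Let $A$ be a nonempty subset of $D_1\cup\dots\cup D_m$, let $A^*$ be its intersection with the first layer that it meets, and put $u_A=P(H_0)/\lambda_A>0$. Then, for all $x\in A^*$,
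\begin{align}
\omega P(x)&>u_A+P(A\setminus\{x\}),\tag{I1}\\
\omega P(A\setminus A^*)&\le u_A+P(A^*),\tag{I2}\\
\omega u_A&>n_0P(A),\tag{I3}\\
P(x)&>P(A\setminus A^*).\tag{I4}
\end{align}
\end{lemma}

\begin{proof}
After the report $A$, each $x\in A$ has mass $P(x)$, the set $H_0$ has mass $u_A$, and the retained set is $H_0\cup A^*$. Apply Lemma~\ref{lem:core}. The condition on $x$ gives (I1), and the condition on the discarded mass gives (I2). The condition on the lightest world of $H_0$, whose mass is at most $u_A/n_0$, gives (I3). Each retained world outweighs the discarded mass, which gives (I4).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
When $m\geq3$, let $N$ be the left side of \eqref{eq:main} and let $c=1/(n_0n_1n_2)$.

\medskip\noindent\textbf{(1) to (2):}
Take $r\geq1$ distinct credible worlds, and pairwise incompatible sentences $\alpha_1,\dots,\alpha_r$, one true at each of them. Since $\alpha_j$ meets a sphere, $\neg\alpha_j\notin\K\odot\alpha_j$. Hence
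\[
\eps<P_{\alpha_j}(\alpha_j)\le\lambda_{\alpha_j}P(\alpha_j)\le\rho\lambda_\top P(\alpha_j).
\]
Summing gives $r<\rho\lambda_\top/\eps$, so the system is finite. By Lemma~\ref{lem:restr} we may now assume that $\LP$ is finite. The rest of this direction is valid over any ordered field.

Suppose $m\geq3$. Let $u$ and $U$ be the least and the greatest of the numbers $u_A$ in Lemma~\ref{lem:ineq}, so that $U\le\rho u$. Let $x_j$ be a least probable world of $D_j$, and put
\[
p_j=P(x_j),\qquad s_j=P(D_j\cup\dots\cup D_m),\qquad A_j=\{x_j\}\cup D_{j+1}\cup\dots\cup D_m.
\]
With $s_{m+1}=0$, we have $s_j\geq n_jp_j+s_{j+1}$.

We first bound $s_3$ from below. By (I1) for $A_m$, we have $\omega s_m>n_mu$. For $j<m$, (I4) for $A_j$ gives $p_j>s_{j+1}$, and so $s_j>(n_j+1)s_{j+1}$. Therefore
\begin{equation}\label{eq:low}
\omega s_3>Nu.
\end{equation}

We next show that
\begin{equation}\label{eq:up}
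\omega s_3<(1+c)U.
\end{equation}
Suppose not. By (I2) for $A_2$, we have $p_2\geq\omega s_3-U\geq cU$. By (I2) for $A_1$,
\[
p_1\;\geq\;\omega s_2-U\;\geq\;\omega n_2p_2+\omega s_3-U\;>\;\omega n_2cU\;=\;\frac{\omega U}{n_0n_1}.
\]
But (I3) for $A=D_1$ gives $\omega U>n_0n_1p_1$, a contradiction.

From \eqref{eq:low}, \eqref{eq:up} and $U\le\rho u$ we obtain $N<(1+c)\rho$.

\medskip\noindent\textbf{(2) to (1):}
\emph{Choice of constants.} We need positive numbers $b_1,\dots,b_m$ and numbers $u_3,\dots,u_m\in[1,\rho]$ with the following properties. Here $\tau_j=\sum_{l=j}^m n_lb_l$ for $j\geq3$, empty sums are $0$, and each condition is imposed only if the layers it mentions exist:
\begin{equation}\label{eq:const}
n_0n_1b_1<\rho,\qquad n_2b_2<b_1,\qquad\tau_3<\rho+b_2,\qquad\tau_{j+1}<u_j<b_j\quad(3\le j\le m).
\end{equation}
If $m\le2$, choose $b_1$ and then $b_2$ small enough.

If $m\geq3$, take $\eta>0$ and define, by downward recursion,
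\[
u_m=1,\qquad b_j=u_j+\eta\quad(3\le j\le m),\qquad u_j=\tau_{j+1}+\eta\quad(3\le j<m).
\]
The last condition in \eqref{eq:const} holds, and every $u_j$ is at least $1$. We have $\tau_m=n_m(1+\eta)$ and $\tau_j=(n_j+1)\tau_{j+1}+2n_j\eta$ for $3\le j<m$. So, as $\eta\to0$, $\tau_3$ tends to $N$, and each $u_j$ with $j<m$ tends to a limit that is at most $N/2$. Now $N<(1+c)\rho\le2\rho$. We can therefore fix $\eta$ so that all $u_j\le\rho$ and $\tau_3<\rho+c\rho$. Choose $b_2\in(0,c\rho)$ with $\tau_3<\rho+b_2$. Then $n_2b_2<\rho/(n_0n_1)$, and we choose $b_1$ strictly between these two numbers. This gives \eqref{eq:const}.

In all cases, put $u_1=u_2=\rho$.

\smallskip\noindent\emph{The model.} For small $\eps>0$, let $t=1-\eps$ and $\Lambda=\eps^{-2h-3}$. Give each credible world $x$ a mass $v(x)$ according to its layer:
\begin{center}
\begin{tabular}{lccccc}
\toprule
layer&$H_0$&$H_l$ $(l\geq1)$&$D_1$&$D_2$&$D_j$ $(j\geq3)$\\
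\midrule
$v(x)$&$\Lambda/n_0$&$\Lambda\eps^{2l}$&$b_1/\eps$&$b_2$&$b_j\eps$\\
\bottomrule
\end{tabular}
\end{center}
Let $Q$ be any probability function, and let $P$ be proportional to $\sum_xv(x)\mathbf 1_x+\eps^2Q$. If $\LP$ is countable, a countable mixture of point masses provides a $Q$ that is positive on all consistent sentences. Put $\lambda_\alpha=\Lambda/u_j$ if the first layer that $\alpha$ meets is $D_j$, and $\lambda_\alpha=\Lambda$ otherwise. These factors lie in $[\Lambda/\rho,\Lambda]$. So the spread is at most $\rho$, and the factors exceed $1$ when $\eps$ is small.

\smallskip\noindent\emph{Verification.} Fix $\alpha$, divide the mass outside $\alpha$ by $\lambda_\alpha$, and let $Z$ be the resulting total. We check \eqref{eq:core} for the set $X$ of worlds prescribed by the spheres. All estimates are for $\eps\to0$ and are uniform in $\alpha$, because there are finitely many possibilities for $\norm{\alpha}\cap\bigcup\Sp$ and the term in $Q$ contributes at most $\eps^2$. The credible worlds outside $H_0$ have total $v$-mass $O(\eps^2\Lambda)$. So those at which $\alpha$ is false contribute $O(\eps^2)$ after the division.

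\emph{Case 1: $\alpha$ meets no layer.} Here $X=H_0$. Each retained world has mass $1/n_0$, and the discarded mass is $O(\eps^2)$. So \eqref{eq:core} holds for small $\eps$.

\emph{Case 2: the first layer that $\alpha$ meets is $H_l$.} Here $X=\norm{\alpha}\cap H_l$. The retained worlds have equal masses, which are a fixed positive multiple of $\Lambda\eps^{2l}$. The discarded mass is $O(\Lambda\eps^{2l+2})$, since $\Lambda\eps^{2l+2}\geq1/\eps$. So each retained world carries a fraction of $Z$ tending to $1/|X|$, and the discarded fraction is $O(\eps^2)$. Again \eqref{eq:core} holds. Taking $\alpha=\top$ shows that $\K=\{\beta:P(\beta)\geq t\}$.

\emph{Case 3: the first layer that $\alpha$ meets is $D_j$.} Here $X=H_0\cup(\norm{\alpha}\cap D_j)$. Let $r=|\norm{\alpha}\cap D_j|$, so that $1\le r\le n_j$. The relevant quantities are as follows, where $n_2b_2$ is read as $0$ if $m=1$.
\begin{center}
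\begin{tabular}{llll}
\toprule
&$\eps Z$&masses of retained worlds&discarded mass, at most\\
\midrule
$j=1$&$rb_1+O(\eps)$&$\rho/n_0$ and $b_1/\eps$&$n_2b_2+O(\eps)$\\
$j=2$&$(\rho+rb_2)\eps+O(\eps^2)$&$\rho/n_0$ and $b_2$&$\tau_3\eps+O(\eps^2)$\\
$j\geq3$&$u_j\eps+O(\eps^2)$&$u_j/n_0$ and $b_j\eps$&$\tau_{j+1}\eps+O(\eps^2)$\\
\bottomrule
\end{tabular}
\end{center}
For small $\eps$, the first two conditions in \eqref{eq:const} give \eqref{eq:core} in the first row, the third gives it in the second row, and the fourth gives it in the last row.

Thus the model represents $\odot$ for every sufficiently small $\eps$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $m\geq3$ and let $N$ and $c$ be as above, so that $0<c\le1$.

(a) For $\rho=1$, inequality \eqref{eq:main} holds exactly when the integer $N$ is $1$, that is, when $m=3$ and $n_3=1$.

(b) We have $N/(1+c)\geq2^{m-4}$, with equality when $n_0=\dots=n_m=1$. Such a system exists if there are $m+1$ worlds. Finally, $2^{m-4}<\rho$ is equivalent to $m\le3+\lceil\log_2\rho\rceil$.
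\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:post}]
By Observation~\ref{obs:gfr}, we may assume that $\odot$ is sphere-based.

First let $\LP$ be finite. A sentence is doubted exactly when the first layer it meets is some $D_j$. If these layers are $D_a$ for $\alpha$ and $D_b$ for $\beta$, then $\alpha\prec\beta$ exactly when $a<b$. So, under the premises of shallow doubt, both $\gamma$ and $\delta$ meet $E=\bigcup_{j\geq3}D_j$. If $|E|\le1$, they are therefore compatible. If $|E|\geq2$, a world of $D_1$, a world of $D_2$ and two worlds of $E$ give a counterexample. Hence shallow doubt is equivalent to $|E|\le1$. By Corollary~\ref{cor}(a), this gives a real uniform model. Conversely, a uniform model over any ordered field gives \eqref{eq:low} and \eqref{eq:up} with $u=U$ whenever $m\geq3$, and so $|E|\le1$.

Now let $\LP$ be arbitrary. An instance of shallow doubt involves only Boolean combinations of four sentences. So $\odot$ satisfies the postulate if and only if all its restrictions to finite sublanguages do. These restrictions are sphere-based by Lemma~\ref{lem:restr}.

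\medskip\noindent\textbf{(2) to (1):} Restrict the model to each finite sublanguage and apply the finite case.

\medskip\noindent\textbf{(1) to (2):} Let $I$ be the set of finite sublanguages. For each $e\in I$, choose a real uniform model $(P^e,t^e,\lambda^e)$ of the restriction to $e$. Extend $P^e$ by the value $0$ outside $e$. The sets $\{e\in I:\alpha\in e\}$, for $\alpha\in\LP$, have the finite intersection property, so they belong to an ultrafilter $\mathcal U$. In the ordered field $\mathbb R^I/\mathcal U$, let $P(\alpha)$, $t$ and $\lambda$ be the classes of $(P^e(\alpha))_e$, $(t^e)_e$ and $(\lambda^e)_e$.

Each instance of the conditions defining a Lockean model, and each of the equivalences
\[
\beta\in\K\iff P(\beta)\geq t,\qquad\beta\in\K\odot\alpha\iff P_\alpha(\beta)\geq t,
\]
holds in all the coordinates $e$ that contain the finitely many sentences involved. By {\L}o\'s's theorem, it holds in the ultrapower.
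\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:thr}]
We have $t>(\sqrt5-1)/2$ if and only if $\omega^2>\omega+1$, and $t>1/\sqrt2$ if and only if $\omega^2>2\omega+1$. Put $g=2/\omega+1/\omega^2$. Since $\omega^3-2\omega-1=(\omega+1)(\omega^2-\omega-1)$, these two conditions are equivalent to $g<\omega$ and $g<1$, respectively.

\smallskip\noindent\emph{Upper bounds.} By Corollary~\ref{cor}, the system is finite and $m\le3$. By Lemma~\ref{lem:restr}, we may assume that $\LP$ is finite. All the numbers $u_A$ have the same value $u$.

Let $y,z$ be second-level worlds with $y$ in an earlier layer than $z$. By (I1) for $\{z\}$ and for $\{y,z\}$, we have $\omega P(z)>u$ and $\omega P(y)>u+P(z)$. So $s=P(y)+P(z)$ satisfies $s>gu$. By (I3), $s<\omega u$. Thus $m\geq2$ implies $g<\omega$.

If $m=3$, take $x\in D_1$, $y\in D_2$ and $z\in D_3$. Then (I2) and (I3) for $\{x,y,z\}$ give $\omega s\le u+P(x)$ and $P(x)+s<\omega u$. Adding these gives $s<u$, and so $g<1$.

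\smallskip\noindent\emph{Attainment.} Take distinct worlds $k,x_1,\dots,x_m$, and the system with $h=0$, $H_0=\{k\}$ and $D_j=\{x_j\}$. For positive numbers $a_j$, let
\begin{equation}\label{eq:limit}
P\ \text{ be proportional to }\ \lambda\mathbf 1_k+\sum_ja_j\mathbf 1_{x_j},
\end{equation}
and let the common Bayes factor $\lambda$ tend to infinity. If $\alpha$ is true at $k$, the posterior concentrates on $k$. Otherwise the masses tend to $1$ at $k$, to $a_j$ at each $x_j\in\norm{\alpha}$, and to $0$ elsewhere. It suffices that these limiting masses satisfy \eqref{eq:core} strictly.

For $m=1$, take $a_1=1$.

For a small $\eta>0$, put $q=1/\omega+\eta$ and $p=(1+q)/\omega+\eta$. Then
\[
1<\omega q<1+p,\qquad\omega p>1+q,
\]
and $p+q$ tends to $g$ as $\eta\to0$. If $g<\omega$, we can arrange that $p+q<\omega$, so that $k$ is always retained. Then $(a_1,a_2)=(p,q)$ gives depth $2$.

If $g<1$, we can arrange that $p+q<1$. Take $(a_1,a_2,a_3)=(\omega-1,p,q)$. Reports false at $x_1$ are handled as for depth $2$. Consider a report true at $x_1$ and false at $k$. The world $k$ is retained because $a_1+p+q<\omega$, and $x_1$ is retained because $a_1>1$. The condition on the discarded mass holds because $\omega(p+q)<\omega=1+a_1$. This gives depth $3$.
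\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gold}]
(a) For a belief set $T$, we have $\beta\in T+\alpha$ if and only if $\alpha\to\beta\in T$. So, given closure, each of the other postulates of Section~2 holds for $\odot$ if and only if it holds for all its restrictions to finite sublanguages. By Observations~\ref{obs:gar} and~\ref{obs:gfr}, we may therefore assume that $\LP$ is finite. The hypothesis on $t$ gives $\eps>1/3$ and $\omega-1\le1/\omega$.

Write $f(A)=\norm{\K\odot A}$ and $H_0=\norm{\K}$. These sets are nonempty, since the corresponding belief sets do not contain $\bot$. In this proof we scale the posterior so that the mass $w(x)$ is $\lambda P(x)$ for $x\in A$ and $P(x)$ otherwise. We claim that $|f(A)|\le2$ and
\begin{equation}\label{eq:gap}
w(x')<\omega w(x)\quad\text{and}\quad\omega w(y)\le w(x)\qquad\text{for all }x,x'\in f(A),\ y\notin f(A).
\end{equation}
Lemma~\ref{lem:core} gives the bound on $|f(A)|$ and the first inequality. It also gives the second when $|f(A)|=1$. If $f(A)$ consists of two worlds $x,x'$ with $w(x)\le w(x')$, then $\omega w(x)>w(x')+w(y)$. Hence $w(y)<(\omega-1)w(x)\le w(x)/\omega$, which proves the claim. Two consequences of \eqref{eq:gap} are:
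\begin{enumerate}
\item[i.] $f(A)=\{x:\omega w(x)>\max w\}$;
\item[ii.] if $x\in f(A)$ and $\omega w(y)>w(x)$, then $y\in f(A)$.
\end{enumerate}
Taking $A$ to be the set of all worlds shows that all this also applies to $H_0$ and $P$.

Let $k\in H_0$ have the greatest prior probability $M$. Divide the worlds outside $H_0$ into
\[
H=\{x:\lambda P(x)\geq\omega M\},\quad D=\{x:M/\omega<\lambda P(x)<\omega M\},\quad R=\{x:\lambda P(x)\le M/\omega\}.
\]

Suppose first that $A$ meets $H_0$, and let $x\in A\cap H_0$. Every mass is at most $\lambda M<\omega\lambda P(x)$, so $x\in f(A)$ by (i). Every $y\notin H_0$ has $\omega w(y)\le\omega\lambda P(y)\le\lambda P(x)$, so $y\notin f(A)$. Since $|H_0|\le2$, the set $f(A)$ is either $A\cap H_0$ or $H_0$. If $\lambda\geq\omega^2$, it is $A\cap H_0$, because any $x'\in H_0\setminus A$ has $\omega P(x')<\omega^2P(x)\le\lambda P(x)$. So vacuity holds in that case.

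Now suppose that $A\cap H_0=\emptyset$. Then $w(k)=M$, so (i) excludes from $f(A)$ all worlds of $R$ and all worlds outside $A\cup H_0$. There are three cases.
\begin{itemize}
\item If $A\subseteq R$, the greatest mass is $M$, and $f(A)=H_0$.
\item If $A$ meets $D$ but not $H$, the greatest mass is below $\omega M$. So $k\in f(A)$, and (ii) gives $f(A)=H_0\cup(A\cap D)$.
\item If $A$ meets $H$, then (i) excludes $H_0$. No world of $A\cap D$ is in $f(A)$, since otherwise (ii) would put $k$ in $f(A)$. So $f(A)=\{x\in A\cap H:\omega P(x)>\max_{y\in A\cap H}P(y)\}$.
\end{itemize}
Partition $H$ into $H_1=f(H)$, $H_2=f(H\setminus H_1)$, and so on up to $H_h$. By \eqref{eq:gap}, prior probabilities within one layer have ratio less than $\omega$, and a world in an earlier layer is at least $\omega$ times as probable as one in a later layer. Hence, in the third case, $f(A)$ is the intersection of $A$ with the first $H_l$ that it meets.

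Thus $\odot$ agrees with the sphere-based operator whose first level is $H_0,\dots,H_h$ and whose second level is the single layer $D$ (omitted if empty), except that $f(A)$ may be $H_0$ instead of $A\cap H_0$ when $A$ meets $H_0$. Vacuity rules out this exception. Together with Observation~\ref{obs:gfr}, this shows that $\odot$ is sphere-based exactly when it satisfies vacuity.

Whether or not vacuity holds, let $\star$ be the AGM revision given by the Grove system \cite{Gro88} whose layers are the nonempty sets among $H_0,\dots,H_h,D,R$. Put
\[
C_H=\{\alpha:\alpha\in\K\odot\alpha\},\qquad C_L=\{\alpha:\norm{\alpha}\not\subseteq R\}\setminus C_H.
\]
The description of $f$ shows that $\odot$ is induced by $\star$, $C_H$ and $C_L$. It also shows that $\K\subseteq C_H$ and that $C_H\cup C_L=\{\alpha:\norm{\alpha}\not\subseteq R\}$. So both sets consist of consistent sentences, and conditions (a) and (c) of Observation~\ref{obs:gar} hold. The rest of (b) holds because $P_\alpha(\alpha)=\lambda P(\alpha)/(1+(\lambda-1)P(\alpha))$ increases with $P(\alpha)$. Hence $\odot$ satisfies the postulates of that observation.

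\medskip
(b) Now $\omega-1>1/\omega$, so we can choose $b$ with $1/\omega<b<\min\{\omega-1,2/\omega\}$. Take three worlds $k,k',x$. Let $P$ be proportional to $\lambda\mathbf 1_k+b\lambda\mathbf 1_{k'}+\mathbf 1_x$, where the common Bayes factor $\lambda$ is large. Let $A=\norm{\alpha}\cap\{k,k',x\}$, and apply Lemma~\ref{lem:core}.

If $A$ contains exactly one of $k$ and $k'$, that world alone is retained. If $A$ contains both or is empty, the limiting masses are proportional to $(1,b,0)$. The retained set is then $\{k,k'\}$, since $1/\omega<b<\omega$. If $A=\{x\}$, the masses are proportional to $(1,b,1)$. The retained set is then $\{k,x\}$, since $1+b<\omega$ and $\omega b<2$.

So $\norm{\K}=\{k,k'\}$, and closure and vacuity hold. In the last case, $\alpha\notin\K\odot\alpha$, and a sentence true at $k$ and $x$ and false at $k'$ belongs to $(\K\odot\alpha)\setminus\K$. This violates weak relative success, which every operator of Definition~\ref{def:tl} satisfies.
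\end{proof}

\begin{proof}[Proof of Observation \ref{obs:cn}]
The worlds of $Cn(\{\beta:P_\alpha(\beta)\geq t\})$ are exactly those with posterior probability above $\eps$. Suppose $m\geq6$. Then $\lambda>1$, since some report changes the agent's beliefs. Choose $x_j\in D_j$ for $1\le j\le6$, put $a_j=(\lambda-1)P(x_j)$, and define $\theta>0$ by $1/(1+\theta)=\eps(\lambda-1)/\lambda$.

For $A\subseteq\{x_1,\dots,x_6\}$, let $a(A)=\sum_{x_j\in A}a_j$. The denominator of $P_A$ is $1+a(A)$. So a world $x_j\in A$ is retained if and only if $\theta a_j>1+a(A\setminus\{x_j\})$. The worlds of $H_0$ are retained as well, so $1>\eps(1+a(A))$, and therefore $a(A)<\theta$.

The singleton reports give $a_j>1/\theta$. The report $\{x_4,x_5,x_6\}$ gives $\theta a_4-1>a_5+a_6>2/\theta$. The report $\{x_j,x_{j+1}\}$ discards $x_{j+1}$, so $a_j\geq\theta a_{j+1}-1$. Hence, in turn,
\[
a_3>2/\theta,\qquad a_2>1,\qquad a_1>\theta-1.
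\]
This contradicts $a(\{x_1,x_2\})<\theta$.

For depth $5$, use \eqref{eq:limit} with $\lambda$ large, $t=10/11$ and
\[
(a_1,\dots,a_5)=(2,\ 0.25,\ 0.122,\ 0.111,\ 0.101).
\]
These numbers decrease and satisfy
\[
\sum_ja_j<10,\qquad 10a_j>1+\sum_{l>j}a_l\quad(j\le5),\qquad10a_{j+1}<1+a_j\quad(j\le4).
\]
After a report true at $k$, only $k$ has probability above $\eps$. After a report false at $k$, the three conditions ensure, respectively, that $k$ is retained, that the first $x_j$ satisfying the report (if any) is retained, and that no later one is.
\end{proof}

\end{document}
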